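\documentclass[leqno,12pt]{article}
\title{Fast controls for the focusing cubic NLS on an interval have polynomial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\begin{document}
\maketitle

\begin{abstract}
The 1D focusing cubic NLS, with zero boundary conditions and a control on an
arbitrary open subinterval, is steered between any two states of $H^1_0(0,1)$
in any time $T>0$, at a cost which is polynomial in $1/T$ and in the norms of
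the states. For the linear equation the cost is exponential in $1/T$. For
fixed states the mass of the controlled solution is $O(T^{-2})$ as $T\to0$.
This order is shown to be optimal, unless the two states agree up to a constant
phase on each component of the uncontrolled region. The proofs use the Lax
pair, and they depend on the focusing sign.
\end{abstract}

\section{Introduction}
Fast controls for Schr\"odinger equations are usually very expensive. The
linear equation on an interval is controllable in any time $T>0$, but the cost
grows like $e^{c/T}$ as $T\to0$; see Miller \cite{Mil} and Tenenbaum and
Tucsnak \cite{TT}. We show that a focusing cubic term reduces this growth to a
power of $1/T$, for data of any size. The control problem is
\begin{subequations}\label{NLS}
\begin{eqnarray}
 iy_t&=&-y_{xx}-|y|^2y+g_{\Omega'}(x)u(t,x)\quad(x\in(0,1),\ t\in(0,T)),\label{NLSa}\\
 y(t,0)&=&y(t,1)=0,\label{NLSb}\\
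 y(0,x)&=&y_0(x),\label{NLSc}\\
 y(T,x)&=&y_1(x),\label{NLSd}
\end{eqnarray}
\end{subequations}
where $g_{\Omega'}$ is the indicator function of $\Omega'=(a,b)$,
$0\le a<b\le1$.

Lange and Teismann \cite{LT} solved (\ref{NLS}) for sufficiently large $T$ and
for data in a small $H^1$--neighbourhood of the solitary wave
$e^{i\mu t}\phi_\mu$, where $\phi_\mu$ is the ground state. Rosier and Zhang
\cite{RZ} treated small data. Laurent \cite{Lau} proved global controllability
for both signs of the nonlinearity, in a time which depends on the $L^2$ norms
of the data. Recently Niu and Xiang \cite{NX} obtained global exact
controllability in arbitrary time on the circle, for both signs and for $L^2$
data. Their theorem is qualitative: it states no bound for the control.

We are concerned with the Dirichlet problem, and above all with the size of
the control and of the solution. The first result is the following.

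\begin{thm}\label{T1}
There is an absolute constant $C_0$, and for every $\Omega'$ a constant
$C_1\ge1$, with the following property. Let $T>0$ and $y_0,y_1\in H^1_0(0,1)$,
and put
\[ R=1+\|y_0\|_{H^1}+\|y_1\|_{H^1},\qquad K=\max\{T^{-1},\,C_1R^6\}. \]
Then there is a control $u\in C([0,T];H^1_0(0,1))$, supported in $\Omega'$, for
which the solution $y\in C([0,T];H^1_0(0,1))$ of (\ref{NLSa})--(\ref{NLSc})
satisfies (\ref{NLSd}), and
\[ \sup_{0\le t\le T}\|y(t)\|_{L^2}\le C_0K,\qquad
   \sup_{0\le t\le T}\|u(t)\|_{H^1}\le C_1K^7 . \]
\end{thm}

The second result shows that the bound for $y$ has the correct order in $T$.
Fix $y_0,y_1\in H^1_0(0,1)$. Let $x_0$ be the largest number in $[0,a]$ such
that $y_1=e^{i\gamma}y_0$ on $[0,x_0]$ for some $\gamma\in\R$. Let $x_1$ be the
smallest number in $[b,1]$ such that the same holds on $[x_1,1]$, possibly with
another $\gamma$. Put $d_0=a-x_0$ and $d_1=x_1-b$. Define the least peak mass
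\[ \cM(T)=\inf\ \sup_{0\le t\le T}\|y(t)\|_{L^2}^2 , \]
where the infimum is over all $y\in C([0,T];H^1_0(0,1))$ which satisfy
(\ref{NLS}) with some $u\in L^1(0,T;L^2(0,1))$.

\begin{thm}\label{T2}
For all $y_0,y_1\in H^1_0(0,1)$,
\[ \tfrac23\,(d_0^3+d_1^3)\ \le\ \liminf_{T\to0}T^2\cM(T)\ \le\
   \limsup_{T\to0}T^2\cM(T)\ \le\ C_0^2 . \]
If $d_0+d_1>0$, there is $c>0$ such that, for small $T$, every control which
solves (\ref{NLS}) satisfies $\|u\|_{L^\infty(0,T;L^2)}\ge cT^{-2}$.
\end{thm}

Neither bound for $T^2\cM(T)$ involves the size of the data. For instance,
$y_0=\phi_\mu$ and $y_1=(1+\delta)\phi_\mu$ give $d_0=a$ and $d_1=1-b$ for every
$\delta>0$. So, if $\Omega'\ne(0,1)$, the order $T^{-2}$ is optimal in every
neighbourhood of the ground state. Without the cubic term the same transfer
requires a mass of at least $e^{c/T}$ (Section \ref{Lin}). We do not claim that
the exponents $6$ and $7$ in Theorem \ref{T1} are optimal.

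Theorem \ref{T1} will be proved by a change of unknown built on the Lax pair of
Zakharov and Shabat \cite{ZS}. The transformed equation can be controlled
perturbatively, and its solution is allowed to be exponentially large, as in
the linear theory. The main point (Lemma \ref{Llog}) is that the return to the
original unknown converts this exponential size into a polynomial one.

The change of unknown is not new. It is the continuous Schur algorithm of
inverse scattering \cite{BLK}, which is closely related to Simon's
$A$--function \cite{Sim,GS} and to the Weyl theory of skew-self-adjoint Dirac
systems and the focusing NLS \cite{Sak,FKRS}. The time part of the Lax pair is
used at the boundary as in \cite{FIS}. Cutting off a boundary trace in time is
the idea of the flatness method \cite{MRR}, and imposing a time limitation on
scattering data rather than on the potential is known in optics as
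$b$--modulation \cite{Wah}. Theorem \ref{T2} was suggested by Hasimoto's
correspondence \cite{Has}, in which $|y|$ is proportional to the speed of a
vortex filament. Its proof ends with a variant of Bennewitz's argument for the
local Borg--Marchenko theorem \cite{Ben}. Everything we need from these
theories is proved below.

Section \ref{Red} states a control result with only one boundary condition
(Theorem \ref{P}) and derives Theorem \ref{T1} from it. Theorem \ref{P} is
proved in Section \ref{One}, and Theorem \ref{T2} in Section \ref{Low}. Open
problems are collected in Section \ref{Con}. The Appendix verifies the
properties of the change of unknown which are listed in Section \ref{Prop}, and
proves a lemma on high frequencies.

\section{Reduction to a one-sided problem and proof of Theorem \ref{T1}}\label{Red}
We write $C$ for absolute constants and $C'$ for constants which depend only on
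$\Omega'$. The substitution $y=\sqrt2\,q$, $f=-ig_{\Omega'}u/\sqrt2$ turns
(\ref{NLSa}) into
\begin{equation}\label{E}
 \cE[q]:=q_t-i(q_{xx}+2|q|^2q)=f .
\end{equation}
Solutions in $C([0,T];H^1_0)$ are unique, by Gronwall's inequality in $L^2$ and
the embedding $H^1\subset L^\infty$. It is therefore enough to construct $q$
and $f$ together.

\subsection{The one-sided problem}
A preliminary control makes the state smooth. The following lemma is proved in
Appendix \ref{High}.

\begin{lem}\label{Lhigh}
There is a constant $C'\ge1$ with the following property. Let $R\ge1$,
$q_0\in H^1_0(0,1)$, $\|q_0\|_{H^1}\le R$ and $0<\tau\le1/(C'R^2)$. Then
(\ref{E}) holds for some $q,f\in C([0,\tau];H^1_0)$ such that $q(0)=q_0$, $f$
is supported in $\Omega'$, $f(0)=f(\tau)=0$, and
\[ \|q(t)\|_{H^1}+\tau\|f(t)\|_{H^1}\le C'R,\qquad
   q(\tau)\in\mathrm{span}\{\sin k\pi x:\ 1\le k\le C'/\tau\}. \]
\end{lem}

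Most of the work goes into the next result, in which nothing is prescribed at
$x=1$.

\begin{thm}\label{P}
There is an absolute constant $\varepsilon_0\in(0,1)$ with the following
property. Let $B\ge1$ and $0<\tau\le\varepsilon_0B^{-6}$. Let
$q_*\in C^\infty[0,\infty)$ vanish for $x\ge2$ and satisfy
\[ q_*(0)=q_*''(0)=0,\qquad \|q_*\|_{H^k}\le B\tau^{1-k}\quad(1\le k\le4). \]
Then there is $q\in C([0,\tau];C^3[0,1])\cap C^1([0,\tau];C[0,1])$ with
\[ \cE[q]=0,\qquad q(t,0)=0,\qquad q(0,\cdot)=q_*|_{[0,1]},\qquad q(\tau,\cdot)=0, \]
and such that, for all $t\in[0,\tau]$,
\begin{equation}\label{est}
 \tau\|q(t)\|_{L^2}+\tau^2\|q(t)\|_{L^\infty}+\tau^3\|q_x(t)\|_{L^2}
 +\tau^6\|q_{xx}(t)\|_{L^\infty}\le C .
\end{equation}
\end{thm}

\subsection{Proof of Theorem \ref{T1}}
Let $\tau=1/(4K)$, so that $4\tau\le T$ and $\tau\le1/(C_1R^6)$. The constant
$C_1$ will be large in terms of $\Omega'$. We first steer $y_0/\sqrt2$ to $0$
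in time $2\tau$.

On $[0,\tau]$ we use Lemma \ref{Lhigh}. During this time
$\|q\|_{L^2}\le K$ and $\|f\|_{H^1}\le4K^2$. We arrive at a sine polynomial
$q_*$ with $\|q_*\|_{H^k}\le C'R\tau^{1-k}$ for $1\le k\le4$. Multiply $q_*$ by
a fixed smooth function which equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.
Theorem \ref{P} then applies with $B=C'R$, and gives a solution $q^-$. Since
$q_*(1-x)$ is also a sine polynomial, reflection gives a second solution $q^+$
with the same properties, except that it vanishes at $x=1$ instead of $x=0$.

Fix a smooth $\kappa:[0,1]\to[0,1]$ which equals $1$ near $[0,a]$ and $0$ near
$[b,1]$. The function $q=\kappa q^-+(1-\kappa)q^+$ satisfies both boundary
conditions and goes from $q_*$ to $0$ in time $\tau$. It solves (\ref{E}) with
\begin{eqnarray*}
 if&=&2\kappa'(q^--q^+)_x+\kappa''(q^--q^+)\\
   &&+\,2\big(|q|^2q-\kappa|q^-|^2q^--(1-\kappa)|q^+|^2q^+\big).
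\end{eqnarray*}
This $f$ is compactly supported in $\Omega'$ and continuous in time with values
in $H^1_0$. It vanishes at the initial and final times, where $q^-=q^+$. By
(\ref{est}),
\[ \|q(t)\|_{L^2}\le C\tau^{-1},\qquad
   \|f(t)\|_{H^1}\le C'(\tau^{-6}+\tau^{-4}\tau^{-3})\le C'\tau^{-7}. \]
We use this solution, translated in time, on $[\tau,2\tau]$.

In the same way we steer $\bar y_1/\sqrt2$ to $0$ in time $2\tau$. Equation
(\ref{E}) is invariant under $(q,f)(t)\mapsto(\bar q,-\bar f)(T-t)$, so this
gives a solution on $[T-2\tau,T]$ which goes from $0$ to $y_1/\sqrt2$. On
$[2\tau,T-2\tau]$ we put $q=f=0$. The control vanishes at every junction, and
hence belongs to $C([0,T];H^1_0)$. The two estimates follow from
$\tau^{-1}=4K$. \hfill$\Box$

\section{Null controllability of the one-sided problem}\label{One}
This section contains the proof of Theorem \ref{P}. Let $\be_1,\be_2$ be the
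standard basis of $\C^2$. Vectors carry the Euclidean norm and matrices the
operator norm. Put
\[ P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
   Q=Q[q]=\begin{pmatrix}0&-q\\ \bar q&0\end{pmatrix},\qquad
   W=\begin{pmatrix}|q|^2&-q_x\\-\bar q_x&-|q|^2\end{pmatrix}, \]
\[ U(s)=sP+Q,\qquad V(s)=i(s^2P+sQ+W)\qquad(s\in\C). \]
We have $[U,V]=i[sP+Q,W]$ and $[P,W]=Q_x$. This gives the Lax identity
\begin{equation}\label{Lax}
 U_t-V_x+[U,V]=Q_t+i([Q,W]-W_x)=Q[\cE[q]].
\end{equation}

For a continuous function $q(x)$, let $\Phi(x,r;s)$ be the propagator of
$\partial_x\Phi=U(s)\Phi$ from $r$ to $x\ge r$, and let
$\Phi(x;s)=\Phi(x,0;s)$. It is entire in $s$. The focusing sign enters through
the fact that $Q$ is skew-Hermitian. Thus
\begin{equation}\label{Phi}
 \begin{gathered}
 \|\Phi(x,r;s)\|\le e^{(x-r)(\Re s)_+},\qquad \det\Phi(x,r;s)=e^{(x-r)s},\\
 \Phi(x,r;-\bar s)^*\,\Phi(x,r;s)=I .
 \end{gathered}
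\end{equation}

\subsection{The change of unknown and its properties}\label{Prop}
Let $\cT=\{(x,\xi):x\ge0,\ \xi\ge0,\ x+\xi\le1\}$. Given $q\in C[0,1]$ and
$v=(v_1,v_2)\in C([0,1];\C^2)$, consider on $\cT$ the linear system
\begin{equation}\label{w}
 w_x=Pw_\xi+Q[q(x)]w,\qquad w(0,\xi)=v(\xi),
\end{equation}
for $w=(\alpha,\beta)$. It is understood in the Volterra form
\begin{equation}\label{Vol}
 \begin{aligned}
 \alpha(x,\xi)&=v_1(x+\xi)-\int_0^xq(r)\beta(r,x+\xi-r)\,dr,\\
 \beta(x,\xi)&=v_2(\xi)+\int_0^x\bar q(r)\alpha(r,\xi)\,dr,
 \end{aligned}
\end{equation}
which has a unique continuous solution. We say that $v$ \textit{generates} $q$
if $\alpha(x,0)=q(x)$ for all $x\in[0,1]$.

The functions $v$ will be superpositions of
\[ S(\omega,\xi)=\frac{\sinh(\sqrt\omega\,\xi)}{\sqrt\omega}\qquad(\omega\in\R), \]
which is the solution of $S_{\xi\xi}=\omega S$, $S(\omega,0)=0$,
$S_\xi(\omega,0)=1$. For $N\ge1$ define the weight
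\[ m_N(\omega)=\Big(1+\frac{|\omega|}{N^2}\Big)\cdot
   \begin{cases}1,&\omega\le N^2,\\ e^{\sqrt\omega},&\omega>N^2.\end{cases} \]
For a measure $\nu$ on $\R$ with values in $\C$ or $\C^2$, put
\[ \|\nu\|_N=\int m_N\,d|\nu|,\qquad (\cS\nu)(\xi)=\int S(\omega,\xi)\,d\nu(\omega). \]
For fixed $N$, the functions $\partial_\xi^jS/m_N$ with $j\le3$ are bounded on
$\R\times[0,1]$. So $\cS\nu\in C^3[0,1]$ whenever $\|\nu\|_N<\infty$.

The following properties are verified in Appendix \ref{Ver}.
\begin{enumerate}
\item\label{p1} Every $v\in C([0,1];\C^2)$ generates exactly one $q$. The map
$v\mapsto w\in C(\cT;\C^2)$ is of class $C^1$ over $\R$. If $v_1=0$, then
$q=0$.
\item\label{p2} If $v\in C^k$, then for $j\le k$ the derivative
$\partial_\xi^jw$ is continuous and solves (\ref{w}) with data $v^{(j)}$. The
traces $(\alpha_j,\beta_j)(x)=\partial_\xi^jw(x,0)$ satisfy $\alpha_0=q$ and
\begin{equation}\label{tr}
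 \alpha_j'=\alpha_{j+1}-q\beta_j,\qquad \beta_j'=\bar q\alpha_j\qquad(j<k).
\end{equation}
In particular $q\in C^k$, and for $k\ge2$
\begin{equation}\label{qq}
 q'=\alpha_1-q\beta_0,\qquad q''=\alpha_2-q\beta_1-q'\beta_0-|q|^2q .
\end{equation}
\item\label{p3} Let $v\in C([0,\tau];C^3[0,1])\cap C^1([0,\tau];C^1[0,1])$ solve
the \textit{transformed equation}
\begin{equation}\label{v}
 v_t=iPv_{\xi\xi}-i\begin{pmatrix}0&h\\ \bar h&0\end{pmatrix}v,\qquad
 v(t,0)=0,\qquad h(t)=\partial_\xi v_1(t,0).
\end{equation}
Let $q(t,\cdot)$ be generated by $v(t,\cdot)$. Then
$q\in C([0,\tau];C^3)\cap C^1([0,\tau];C)$, $\cE[q]=0$ and $q(t,0)=0$.
\item\label{p4} Let $B\ge1$ and $N\ge B^2$. Let $q\in C^\infty[0,\infty)$ vanish
for $x\ge2$, with $q(0)=q''(0)=0$ and $\|q\|_{H^k}\le BN^{k-1}$ for
$1\le k\le4$. Then $q|_{[0,1]}$ is generated by $\cS\nu_0$, where $\nu_0$ is a
$\C^2$--valued measure on $(-\infty,0]$ with $\|\nu_0\|_N\le CB^3N^{1/2}$.
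\end{enumerate}

\subsection{The a priori estimate}
The weight $m_N$ is at most $2$ on $[0,N^2]$. A function $\cS\nu$ with
$\|\nu\|_N\le N$ can therefore be of size $e^N$. Nevertheless, the function it
generates is of polynomial size.

\begin{lem}\label{Llog}
Let $N\ge1$, $\|\nu\|_N\le N$, and let $q$ be generated by $\cS\nu$. Then
\[ \|q\|_{L^2}\le CN,\quad \|q\|_{L^\infty}\le CN^2,\quad
   \|q'\|_{L^2}\le CN^3,\quad \|q''\|_{L^\infty}\le CN^6 . \]
\end{lem}
\textit{Proof.} {\sc Step 1: a sum of exponentials.} We use the formulas
\[ S(\omega,\xi)=\frac1{2\pi i}\oint_{|\sigma|=2N}
   \frac{e^{\sigma\xi}\,d\sigma}{\sigma^2-\omega},\qquad
   S(\omega,\xi)=\frac{e^{\sqrt\omega\xi}-e^{-\sqrt\omega\xi}}{2\sqrt\omega} \]
for $|\omega|\le N^2$ and $|\omega|>N^2$, respectively. They give
$\cS\nu(\xi)=\int e^{\sigma\xi}dn(\sigma)$ with a $\C^2$--valued measure
$n=\nin+\nout$ on $\C$. The part $\nin$ is carried by the circle $|\sigma|=2N$,
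and its total variation is at most $2N\cdot N/(3N^2)\le1$. The other part
satisfies
\begin{equation}\label{out}
 \int|\sigma|^je^{(\Re\sigma)_+}d|\nout|\le N^{j-1}\|\nu\|_N\le N^j\qquad(j=0,1,2).
\end{equation}
By (\ref{Phi}) and (\ref{out}), the integral
$\int e^{\sigma\xi}\Phi(x;\sigma)\,dn(\sigma)$ converges on $\cT$, together
with two derivatives in $\xi$. It solves (\ref{w}), so it equals $w$. Hence
\begin{equation}\label{mom}
 \binom{\alpha_j(x)}{\beta_j(x)}=\int\sigma^j\,\Phi(x;\sigma)\,dn(\sigma)\qquad(j=0,1,2).
\end{equation}
The contribution of $\nout$ to (\ref{mom}) is at most $N^j$. The contribution
of $\nin$ is the coefficient of $s^{-j-1}$ in the expansion at infinity of
\[ X(s)=\be_2+\int\frac{\Phi(x;\sigma)\,d\nin(\sigma)}{s-\sigma}. \]
This function is holomorphic for $|s|>2N$, including $s=\infty$.

{\sc Step 2: an identity for $X$.} Put
\[ J(x;s,\sigma)=\frac{\Phi(x;s)-\Phi(x;\sigma)}{s-\sigma}
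   =\int_0^x\Phi(x,r;s)P\,\Phi(r;\sigma)\,dr . \]
By (\ref{Phi}), $\|J\|\le e^{(\Re s)_++(\Re\sigma)_+}$. Since $\alpha_0=q$,
formula (\ref{mom}) shows that $Y(x)=\int J\,dn(\sigma)$ solves
\[ Y'=U(s)Y+q\be_1,\qquad Y(0)=0 . \]
So does $\be_2-\Phi(x;s)\be_2$, because $U(s)\be_2=-q\be_1$. The two functions
are therefore equal. Separating the contribution of $\nin$, we obtain
\[ X(s)=\Phi(x;s)\Big(\be_2+\int\frac{d\nin(\sigma)}{s-\sigma}\Big)
   +\int J(x;s,\sigma)\,d\nout(\sigma). \]
With $\Lambda=4N$, it follows that
\begin{equation}\label{X}
 |X(s)|\le3e^{(\Re s)_+}\qquad(|s|\ge\Lambda).
\end{equation}

{\sc Step 3: the maximum principle.} On the boundary of the region
$\{\Re s>0,\ |s|>\Lambda\}$ we have $\Re s=\Re(\Lambda^2/s)$. The function
$e^{-\Lambda^2/s}X(s)$ is holomorphic at infinity, and by (\ref{X}) it is
bounded by $3$ on that boundary. Hence it is bounded by $3$ in the region.
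Using (\ref{X}) itself for $\Re s\le0$, we get $|X|\le3e$ on the whole circle
$|s|=\Lambda^2$. Cauchy's estimates and Step 1 now give
\begin{equation}\label{ab}
 |\alpha_j(x)|+|\beta_j(x)|\le CN^{2j+2}\qquad(0\le x\le1,\ j=0,1,2).
\end{equation}
The two $L^\infty$ bounds follow from (\ref{ab}) and (\ref{qq}). By (\ref{tr}),
\[ |q|^2=\beta_0',\qquad
   |\alpha_1|^2=(\bar\alpha_0\alpha_1+\bar\beta_0\beta_1-\beta_2)' . \]
Integration and (\ref{ab}) give $\|q\|_{L^2}\le CN$ and
$\|\alpha_1\|_{L^2}\le CN^3$. Then (\ref{qq}) gives $\|q'\|_{L^2}\le CN^3$.
\hfill$\Box$

\subsection{Control of the transformed equation}
From now on
\begin{equation}\label{N}
 0<\tau\le1,\qquad N=\lceil216/\tau\rceil+1,\qquad\textrm{so that}\quad 216\le\tau N\le218 .
\end{equation}
We write $\hat\rho(t)=\int e^{i\omega t}d\rho(\omega)$, and we identify
integrable functions with measures. Two linear facts are needed.

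\begin{lem}\label{Llin}
\begin{enumerate}
\item[(i)] If $\rho$ is a scalar measure with $\|\rho\|_N<\infty$ and
$\hat\rho=0$ near $t=0$, then $\cS\rho=0$ on $[0,1]$.
\item[(ii)] There is a function $\vartheta$ with $\|\vartheta\|_N\le C$ such
that $\hat\vartheta=1$ near $t=\tau$ and
$\mathrm{supp}\,\hat\vartheta\subset[\tau/4,2\tau]$.
\end{enumerate}
\end{lem}
\textit{Proof.} (i) The function
$F(t,\xi)=\int e^{i\omega t}S(\omega,\xi)\,d\rho$ is a classical solution of
$F_t=iF_{\xi\xi}$ on $\R\times[0,1]$, with $F(t,0)=0$ and
$F_\xi(t,0)=\hat\rho(t)$. Extended by zero to $\xi<0$, it is a distributional
solution on $(-\delta,\delta)\times(-1,1)$ for some $\delta>0$. We apply
Holmgren's theorem in the form \cite[Th.~8.6.8]{Hor}: if $O_1\subset O_2$ are
open and convex, and every characteristic hyperplane of a constant-coefficient
operator which meets $O_2$ also meets $O_1$, then a solution in $O_2$ which
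vanishes in $O_1$ vanishes in $O_2$. Here the characteristic lines are
$t=\mathrm{const}$. Hence $\cS\rho=F(0,\cdot)=0$.

(ii) We use the classical infinite convolution, cf.\ \cite[Th.~1.3.5]{Hor}. Fix
$\theta_0\in C_c^\infty(\frac12,\frac32)$ with $\theta_0=1$ on
$[\frac34,\frac54]$, and write $\theta_0=\hat\vartheta_0$. Let $\lambda$ be the
convolution of the uniform probability measures on $[-27j^{-2},27j^{-2}]$,
$j\ge N$. It is supported in $|t|\le27/(N-1)\le\tau/8$. Define $\vartheta$ by
$\hat\vartheta=\theta_0(\cdot/\tau)*\lambda$. Then $\hat\vartheta$ has the
required properties, and
\[ \vartheta(\omega)=\tau\vartheta_0(\tau\omega)\prod_{j\ge N}
   \frac{\sin(27\omega/j^2)}{27\omega/j^2}. \]
All factors have modulus at most $1$. If $\omega>N^2$, those with
$N\le j\le3\sqrt\omega$ have modulus at most $1/3$, and there are at least
$2\sqrt\omega$ of them. Since $\tau N^2\ge1$, we get
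\[ \|\vartheta\|_N\le\int\Big(1+\frac{|\omega|}{N^2}\Big)\tau|\vartheta_0(\tau\omega)|\,d\omega\le C .
   \qquad\Box \]

\begin{lem}\label{Lnull}
There is an absolute constant $\varepsilon>0$ with the following property.
Assume (\ref{N}), and let $\nu_0$ be a $\C^2$--valued measure on $(-\infty,0]$
with $\|\nu_0\|_N\le\varepsilon N$. Then there are measures $\nu(t)$,
$0\le t\le\tau$, with $\|\nu(t)\|_N\le N$, such that $v(t)=\cS\nu(t)$ satisfies
the assumptions of property \ref{p3} and
\[ v(0)=\cS\nu_0,\qquad v_1(\tau)=0\qquad\textrm{on }[0,1]. \]
\end{lem}
\textit{Proof.} {\sc Step 1: a given coefficient $h$.} Let $h\in C[0,\tau]$ with
$\|h\|_\infty\le1/(2\tau)$. Let $E_h(t,\omega)$ solve
\[ \partial_tE_h=i\begin{pmatrix}\omega&-h\\-\bar h&0\end{pmatrix}E_h,\qquad E_h(0,\omega)=I . \]
For real $\omega$ this matrix is unitary, and
$\|E_h-E_{\tilde h}\|\le\tau\|h-\tilde h\|_\infty$ by Duhamel's formula. For
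$\Im\omega\le0$ the matrix $e^{-i\omega t}E_h$ has a dissipative generator, so
it is a contraction. The time derivative of its $(1,1)$ entry is then bounded
by $|h|$. Hence the entire function
$p_h(\omega)=e^{-i\omega\tau}E_h(\tau,\omega)_{11}$ satisfies
\begin{equation}\label{p}
 |p_h(\omega)-1|\le\tfrac12\qquad(\Im\omega\le0).
\end{equation}
With $\vartheta$ from Lemma \ref{Llin}, define
\[ \mu_h=e^{-i\omega\tau}\big[E_h(\tau,\omega)\nu_0\big]_1,\qquad
   D_h=\vartheta*\mu_h,\qquad \nu^h=\nu_0-\frac{D_h}{p_h}\,\be_1 . \]
The measure $\mu_h$ is carried by $(-\infty,0]$, and
$m_N(\omega+\omega')\le m_N(\omega)m_N(\omega')$ whenever $\omega'\le0$. So
$\|D_h\|_N\le C\|\mu_h\|_N$, and likewise for differences. Together with
(\ref{p}) this gives
\begin{equation}\label{nuh}
 \|\nu^h\|_N\le C\varepsilon N,\qquad
 \|\nu^h-\nu^{\tilde h}\|_N\le C\varepsilon N\tau\|h-\tilde h\|_\infty .
\end{equation}

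{\sc Step 2: the choice of $h$.} Consider the map which sends $h$ to the
continuous function
\[ t\mapsto\int\big[E_h(t,\omega)\,d\nu^h(\omega)\big]_1 . \]
By (\ref{nuh}), its values have norm at most $C\varepsilon N$, and its Lipschitz
constant is at most $C\varepsilon N\tau$. Since $\tau N\le218$, it is a
contraction of the ball $\|h\|_\infty\le1/(2\tau)$ if $\varepsilon$ is small.
Let $h$ be its fixed point, and put $\nu(t)=E_h(t,\cdot)\nu^h$.

By unitarity, $\|\nu(t)\|_N=\|\nu^h\|_N\le N$ if $\varepsilon$ is small. By
dominated convergence, $v(t)=\cS\nu(t)$ lies in
$C([0,\tau];C^3)\cap C^1([0,\tau];C^1)$. The first two equations in (\ref{v})
follow from $S_{\xi\xi}=\omega S$ and $S(\omega,0)=0$. The third one is the
fixed point equation.

{\sc Step 3: the final and initial values.} By construction
\[ [\nu(\tau)]_1=e^{i\omega\tau}(\mu_h-D_h). \]
The Fourier transform of this measure is
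$(1-\hat\vartheta(\tau+t))\hat\mu_h(\tau+t)$, which vanishes near $t=0$. So
$v_1(\tau)=0$ by Lemma \ref{Llin}(i).

Next, $\hat D_h=\hat\vartheta\hat\mu_h$ is bounded and supported in
$[\tau/4,2\tau]$. By the Paley--Wiener theorem, $e^{i\omega\tau/4}D_h$ belongs
to the Hardy space $\mathcal H^2$ of the lower half-plane. By (\ref{p}), so
does $e^{i\omega\tau/4}D_h/p_h$. Hence the Fourier transform of $D_h/p_h$
vanishes for $t<\tau/4$. Lemma \ref{Llin}(i) gives $\cS(D_h/p_h)=0$, that is,
$v(0)=\cS\nu_0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{P}}
Define $N$ by (\ref{N}). Then $N\ge\tau^{-1}\ge B^6/\varepsilon_0$. By property
\ref{p4}, $q_*|_{[0,1]}$ is generated by $\cS\nu_0$, where $\nu_0$ is carried by
$(-\infty,0]$ and
\[ \|\nu_0\|_N\le CB^3N^{1/2}\le C\varepsilon_0^{1/2}N\le\varepsilon N \]
if $\varepsilon_0$ is small. Take $v$ from Lemma \ref{Lnull}, and let $q(t)$ be
generated by $v(t)$. Property \ref{p3} gives the regularity, the equation and
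the boundary condition. Property \ref{p1} gives $q(0)=q_*|_{[0,1]}$ and
$q(\tau)=0$. Lemma \ref{Llog} gives (\ref{est}). \hfill$\Box$

\section{Lower bounds}\label{Low}
\subsection{Proof of Theorem \ref{T2}}
The theorem follows from a bound at each uncontrolled point.

\begin{lem}\label{Llow}
Let $T_n\to0$. Let $q_n\in C([0,T_n];H^1_0(0,1))$ go from $y_0/\sqrt2$ to
$y_1/\sqrt2$ and satisfy $\cE[q_n]=0$ in $(0,T_n)\times(0,a)$. Then for every
$x\in(0,a)$
\[ \ell:=\liminf_{n\to\infty}\int_0^{T_n}|q_n(t,x)|\,dt\ \ge\ x-x_0 . \]
\end{lem}
\textit{Proof.} We may assume that $\ell<x$, and that the lower limit is a
limit. We must show that $y_1=e^{i\gamma}y_0$ on $[0,x-\ell]$ for some
$\gamma$. The space variable will be called $r$. For $j=0,1$, let $Q_j$ and
$\Phi_j$ be the matrix $Q$ and the propagator associated with $y_j/\sqrt2$.

{\sc Step 1: smoothing.} The odd extension of $q_n$ is continuous and solves
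the same equation on $(-a,a)$. Convolve it in $r$ with a sufficiently narrow
even mollifier. The result $\tilde q_n$ is $C^1$ in $t$ with values in
$C^\infty[0,x]$, it vanishes at $r=0$, and
\[ |\tilde q_n-q_n|+|\cE[\tilde q_n]|\le1/n\qquad\textrm{on }[0,T_n]\times[0,x]. \]
In Step 2 the matrices $U,V,\Phi$ are those of $\tilde q_n$.

{\sc Step 2: the limit $n\to\infty$.} The matrices $iQ$ and $W$ are Hermitian.
So, at a fixed $r$, the propagator of $\partial_t-V(s)$ between any two times
has norm at most
\begin{equation}\label{Vb}
 \exp\Big(T_n|s|^2+|\Re s|\int_0^{T_n}|\tilde q_n(t,r)|\,dt\Big).
\end{equation}
Let $M_n(t,s)$ be this propagator from $0$ to $t$ at $r=0$. Then $M_n(T_n,s)$ is
entire in $s$, is unitary at $s=0$, and has norm at most $e^{T_n|s|^2}$. By the
theorems of Montel and Liouville, a subsequence converges locally uniformly to
a constant unitary matrix $M$.

Fix $s$, and put $Y(t,r)=\Phi(r;s)M_n(t,s)$ and $Z=Y_t-VY$, where $\Phi$ is
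taken at time $t$. By (\ref{Lax}),
\[ Z_r=UZ+Q[\cE[\tilde q_n]]\,Y,\qquad Z(t,0)=0 . \]
By (\ref{Phi}), $Z(t,x)=O(1/n)$ uniformly in $t$. Now solve $Y_t=VY+Z$ at $r=x$
by Duhamel's formula, use (\ref{Vb}), and multiply on the right by
$Y(0,x)^{-1}$. In the limit we obtain
\begin{equation}\label{G}
 \|G(x,s)\|\le e^{\ell|\Re s|},\qquad\textrm{where}\quad
 G(r,s):=\Phi_1(r;s)\,M\,\Phi_0(r;s)^{-1}.
\end{equation}

{\sc Step 3: $G(r,s)$ is independent of $s$ for $0<r<x-\ell$.} We first note
that, for $r_1<r_2$,
\begin{equation}\label{asy}
 e^{-s(r_2-r_1)}\Phi_j(r_2,r_1;s)\to P,\qquad \Phi_j(r_2,r_1;s)^{-1}\to I-P
 \qquad(s\to+\infty).
\end{equation}
Indeed, the first matrix is a contraction, and its generator is
$-s(I-P)+Q_j$. By Duhamel's formula its second row is
$O(e^{-s(r_2-r_1)}+s^{-1})$, and then its first row is $(1,0)+O(s^{-1})$. The
second matrix is the adjugate of the first.

Let $s\to+\infty$. By (\ref{asy}) and $\det\Phi_j(r;s)=e^{sr}$, Gaussian
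elimination gives
\[ \Phi_j(r;s)=L_j\,\mathrm{diag}(e^{sr},1)\,\tilde L_j,\qquad L_j\to I,\quad\tilde L_j\to I . \]
Conjugation by $\mathrm{diag}(e^{sr},1)$ enlarges only the $(1,2)$ entry of a
matrix. Thus, for some scalar $k(s)$,
\[ G(r,s)=k(s)\,L_1\be_1\be_2^TL_0^{-1}+O(1). \]
Since $G(x,s)=\Phi_1(x,r;s)G(r,s)\Phi_0(x,r;s)^{-1}$, it follows from
(\ref{asy}) that
\[ e^{-s(x-r)}G(x,s)=k(s)\big(\be_1\be_2^T+o(1)\big)+O(1). \]
The left side tends to $0$ by (\ref{G}). Hence $k(s)$, and with it $G(r,s)$, is
bounded for $s\ge0$.

By (\ref{Phi}), $G(r,-\bar s)^*G(r,s)=I$ and $|\det G|=1$. So $G(r,s)$ is
unitary for imaginary $s$, and $\|G(r,-s)\|=\|G(r,s)\|$ for real $s$. Thus
$G(r,\cdot)$ is an entire function of exponential type which is bounded on both
axes. By the Phragm\'en--Lindel\"of principle in the four quadrants it is
bounded, and hence constant.

{\sc Step 4.} For $0<r<x-\ell$ and all $s$ we have
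\[ G_r=s[P,G]+Q_1G-GQ_0 . \]
Since $G$ does not depend on $s$, it commutes with $P$ and is diagonal. Then
$G_r$ is diagonal and $Q_1G-GQ_0$ is off-diagonal, so both vanish. Hence $G=M$
is a diagonal unitary matrix and $Q_1=MQ_0M^{-1}$. This says that
$y_1=e^{i\gamma}y_0$ on $[0,x-\ell]$. \hfill$\Box$\\[1ex]
\textit{Proof of Theorem \ref{T2}.} For any solution $y=\sqrt2\,q$ of
(\ref{NLS}), the Cauchy--Schwarz inequality gives
\[ T^2\sup_t\|y(t)\|_{L^2}^2\ge2\int_0^1\Big(\int_0^T|q(t,x)|\,dt\Big)^2dx . \]
Take any sequence of solutions with $T\to0$, and apply Fatou's lemma, Lemma
\ref{Llow} and its mirror image on $(b,1)$. The lower limit of the right side
is at least
\[ 2\int_{x_0}^a(x-x_0)^2dx+2\int_b^{x_1}(x_1-x)^2dx=\tfrac23(d_0^3+d_1^3). \]
The upper bound follows from Theorem \ref{T1}, since $K=1/T$ for small $T$. The
last assertion follows from the mass inequality
$\|y(t)\|_{L^2}\le\|y_0\|_{L^2}+\int_0^t\|u\|_{L^2}\,dt'$. \hfill$\Box$

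\subsection{Comparison with the linear equation}\label{Lin}
The exponential lower bound of \cite{Mil} concerns the worst data for each $T$.
A bound of the same kind holds for a fixed pair of states. Delete the cubic
term from (\ref{NLSa}), and suppose that $y_0\ne y_1$ somewhere in
$O=(0,1)\setminus[a,b]$. Choose $\varphi,\chi\in C_c^\infty(O)$ with
$\langle y_1-y_0,\varphi\rangle\ne0$ and $\chi=1$ near
$\mathrm{supp}\,\varphi$. Put $\psi(t)=\chi\,e^{(T+it)\partial_x^2}\varphi$,
using the semigroup on $\R$.

For $0\le t\le T$ its kernel has modulus at most $CT^{-1/2}e^{-x^2/(8T)}$. So
$\psi_t-i\psi_{xx}=O(e^{-c/T})$ in $L^2$ for some $c>0$. Also $\psi(0)$ and
$\psi(T)$ tend to $\varphi$ as $T\to0$. Testing the equation against $\psi$
gives
\[ |\langle y_1-y_0,\varphi\rangle|+o(1)\le O(e^{-c/T})\sup_t\|y(t)\|_{L^2}. \]
Hence the peak mass is at least $e^{c/T}$ for small $T$.

\section{Concluding remarks}\label{Con}
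Several questions are left open.
\begin{itemize}
\item For fixed states with $d_0+d_1>0$, the least norm of a control in
$C([0,T];H^1_0)$ lies between $cT^{-2}$ and $C'T^{-7}$ for small $T$. We do not
know the exact exponent.
\item We do not know whether $T^2\cM(T)$ has a limit.
\item For the defocusing equation $Q$ is Hermitian. Both (\ref{Phi}) and the
proof of property \ref{p1} are then lost, and our argument gives no bound for
the cost.
\item The proofs use integrability throughout. It would be interesting to know
whether polynomial cost persists for other focusing nonlinearities, or in
higher dimensions.
\end{itemize}

\begin{center}
{\Large\bf Appendix}
\end{center}
\appendix
\section{Verification of the properties listed in Section \ref{Prop}}\label{Ver}
\textit{Property \ref{p2}.} For a fixed continuous $q$, the Neumann series of
(\ref{Vol}) may be differentiated in $\xi$ term by term, because neither $q$
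nor the limits of integration depend on $\xi$. This gives the first assertion.
For $j<k$ the function $\partial_\xi^jw$ is then a classical solution of
(\ref{w}), and (\ref{tr}) is this equation at $\xi=0$. The remaining assertions
follow from (\ref{tr}) and $\alpha_0=q$.\\[1ex]
\textit{Property \ref{p1}.} Put $q=\alpha(\cdot,0)$ in (\ref{Vol}). We get a
Volterra system in $x$ with a quadratic nonlinearity. By Picard iteration it
has a unique local solution, which can be continued as long as it is bounded.

For a fixed continuous $q$ and $v\in C^1$, the linear system (\ref{w}) gives
$\partial_x|w|^2=\partial_\xi|\alpha|^2$. Hence
\[ \frac d{dx}\int_0^{1-x}|w|^2d\xi\le-|\alpha(x,0)|^2,\qquad
   \int_0^x|\alpha(r,0)|^2dr\le\|v\|_{L^2}^2 . \]
The last inequality extends by density to continuous $v$. For the local
solution it gives $\int_0^x|q|\le\|v\|_{L^2}$. By Gronwall's inequality,
$|\alpha|$ and $|\beta|$ are at most $\|v\|_\infty\exp\|v\|_{L^2}$. So the
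solution exists on all of $\cT$.

The linearization of the quadratic system is the identity minus a real-linear
Volterra operator, and is invertible. The implicit function theorem gives the
$C^1$ dependence on $v$. If $v_1=0$, the solution is $\alpha=0$,
$\beta=v_2(\xi)$.\\[1ex]
\textit{Property \ref{p3}.} By property \ref{p1}, $w$ and $q$ are $C^1$ in $t$.
By property \ref{p2}, the derivatives $\partial_\xi^jw$ with $j\le3$ are jointly
continuous, $w_\xi$ is $C^1$ in $t$, and $q\in C([0,\tau];C^3)$. Therefore
\[ z=w_t-V(\partial_\xi)w=w_t-i(Pw_{\xi\xi}+Qw_\xi+Ww) \]
is $C^1$ in $(x,\xi)$. The identity (\ref{Lax}) is polynomial in $s$, and its
coefficients do not depend on $\xi$. We may thus replace $s$ by $\partial_\xi$.
Since $w_x=U(\partial_\xi)w$, we obtain
\[ z_x=Pz_\xi+Qz+Q[\cE[q]]\,w . \]
By (\ref{qq}),
\[ z_1(t,x,0)=q_t-i\big(\alpha_2-q\beta_1+|q|^2q-q_x\beta_0\big)=\cE[q](t,x). \]
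At $x=0$ we have $q=0$ and $q_x=h$, so (\ref{v}) says that $z(t,0,\xi)=0$. Fix
$t$, and put $\zeta(x)=\sup_\xi|z(t,x,\xi)|$. Integration along characteristics,
as in (\ref{Vol}), gives $\zeta(x)\le A\int_0^x\zeta$ with a finite constant
$A$. Hence $z=0$ and $\cE[q]=0$.\\[1ex]
\textit{Property \ref{p4}.} {\sc Step 1: a solution of (\ref{w}) with trace
$q$.} Fix $\chi\in C_c^\infty[0,1)$ with $\chi=1$ near $0$. Put
\[ c(\xi)=\chi(B^2\xi)\,(c_0+c_2\xi^2/2), \]
with constants $c_0,c_2$ to be chosen. For $x,\xi\ge0$ consider
\begin{align*}
 \alpha(x,\xi)&=q(x+\xi)+\int_0^\xi q(x+r)\beta(x+r,\xi-r)\,dr,\\
 \beta(x,\xi)&=c(\xi)-\int_x^\infty\bar q(r)\alpha(r,\xi)\,dr .
\end{align*}
Inserting the second equation in the first gives a linear Volterra equation in
$\xi$. Its Neumann series converges together with all derivatives in $x$. The
solution $w=(\alpha,\beta)$ satisfies $w_x=Pw_\xi+Qw$ and $\alpha(x,0)=q(x)$.
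The relation $\alpha_\xi=\alpha_x+q\beta$ and the formula for $\beta$ show that
it is also smooth in $\xi$. All iterates vanish in the region $x\le2$,
$x+\xi\ge3$. Thus $v=w(0,\cdot)$ belongs to $C_c^\infty[0,\infty)$, and
$v|_{[0,1]}$ generates $q|_{[0,1]}$.

The traces of $\partial_\xi^jw$ at $\xi=0$ are determined by
\begin{equation}\label{rec}
 \alpha_0=q,\qquad \beta_j=c^{(j)}(0)-\int_x^2\bar q\alpha_j,\qquad
 \alpha_{j+1}=\alpha_j'+q\beta_j .
\end{equation}
We have $\partial_x|\partial_\xi^jw|^2=\partial_\xi|\partial_\xi^j\alpha|^2$ and
$w(2,\cdot)=(0,c)$. Integration over $[0,2]\times[0,\infty)$ gives
\begin{equation}\label{en}
 \|v^{(j)}\|_{L^2}^2=\|c^{(j)}\|_{L^2}^2+\|\alpha_j\|_{L^2(0,2)}^2 .
\end{equation}

{\sc Step 2: the constants.} Take $c_0=\int_0^2|q|^2$. By (\ref{rec}),
$\alpha_2$ does not depend on $c_2$, so we may take
$c_2=\int_0^2\bar q\alpha_2$. Then $\beta_0(0)=\beta_2(0)=0$. Also
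$\alpha_0(0)=0$, and $\alpha_2(0)=q''(0)=0$ by (\ref{qq}). Hence
$v(0)=v''(0)=0$, and the odd extension of $v$ lies in $H^4(\R)$.

{\sc Step 3: estimates.} Norms in $x$ are taken on $(0,2)$. For $k\le3$ we have
$\|q\|_{W^{k,\infty}}\le CBN^k$. Since $\beta_0=\int_0^x|q|^2$, it follows that
\[ \|\beta_0\|_{H^k}\le CB^2N^k,\qquad \|\alpha_1\|_{H^k}\le CB^3N^k,\qquad |\beta_1|\le CB^4 . \]
An integration by parts gives
\[ |c_2|=\Big|-\int_0^2\bar q'\alpha_1+\int_0^2|q|^2\beta_1\Big|\le CB^6\le CB^4N . \]
Using (\ref{rec}), $c'(0)=c'''(0)=0$ and $B^2\le N$, we find successively for
$j=1,2,3$ that
\[ \|\beta_j\|_{H^k}\le CB^4N^{j+k-1},\qquad
   \|\alpha_{j+1}\|_{H^k}\le CB^3N^{j+k}\qquad(0\le k\le3-j). \]
Moreover $|c_0|\le B^2$ and $|c_2|\le CB^6$ imply
$\|c^{(j)}\|_{L^2}\le CB^{2j+1}$ for $j\le4$. So (\ref{en}) yields
\[ \|v'\|_{L^2}+N^{-3}\|v^{(4)}\|_{L^2}\le CB^3 . \]

Write $v(\xi)=\int_0^\infty\tilde v(k)\sin k\xi\,dk$. Let $\nu_0$ be the image of
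$k\tilde v(k)\,dk$ under $k\mapsto-k^2$. Then $v=\cS\nu_0$. By the
Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{eqnarray*}
 \|\nu_0\|_N&=&\int_0^\infty\Big(1+\frac{k^2}{N^2}\Big)k|\tilde v|\,dk\\
 &\le&CN^{1/2}\Big\|\Big(1+\frac{k^3}{N^3}\Big)k\tilde v\Big\|_{L^2}\ \le\ CB^3N^{1/2}.
 \qquad\Box
\end{eqnarray*}

\section{Proof of Lemma \ref{Lhigh}}\label{High}
This is the usual combination of the Hilbert Uniqueness Method with a fixed
point argument (cf.\ \cite{Lau,RZ}), restricted to frequencies above $C'/\tau$.
Fix real functions $\eta\in C_c^\infty(\Omega')$ and $\zeta\in C_c^\infty(0,1)$,
both with integral $1$. Let $\Delta$ be the Dirichlet Laplacian, and put
\[ \Gamma=\int_0^1\zeta(r)\,e^{-ir\tau\Delta}\,\eta\,e^{ir\tau\Delta}\,dr . \]
Let $\eta_m=\int_0^1\eta\cos m\pi x\,dx$. In the basis $\sqrt2\sin k\pi x$,
\[ \Gamma_{jk}=(\eta_{j-k}-\eta_{j+k})\int_0^1\zeta(r)e^{i\pi^2\tau(j^2-k^2)r}dr . \]
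Here $\eta_0=1$ and $|\eta_m|\le C'(1+|m|)^{-3}$. For $j\ne k$ the integral has
modulus at most $C/(\tau(j+k))$. As $\tau\le1$, it follows that
\[ |\Gamma_{jk}-\delta_{jk}|\le\frac{C'}{\tau n}\,(1+|j-k|)^{-3}\qquad(j,k>n). \]
Let $\Pi$ be the projection onto the modes $k>n$, and give $H^1_0$ the norm
$\|q_x\|_{L^2}$. Since $j/k\le1+|j-k|$, Schur's test shows that
$\Pi\Gamma\Pi-\Pi$ has norm at most $C'/(\tau n)$ on $H^1_0$. Choose
$n\le C'/\tau$ so that this is at most $1/2$. Then $\Pi\Gamma\Pi$ has an inverse
of norm at most $2$ on $\Pi H^1_0$.

For $q\in C([0,\tau];H^1_0)$ define
\begin{align*}
 \psi&=(\Pi\Gamma\Pi)^{-1}\Pi\Big(q_0+2i\int_0^\tau e^{-it\Delta}|q|^2q\,dt\Big),\\
 f(t)&=-\tau^{-1}\zeta(t/\tau)\,\eta\,e^{it\Delta}\psi,\\
 \Psi(q)(t)&=e^{it\Delta}q_0+\int_0^te^{i(t-t')\Delta}\big(2i|q|^2q+f\big)(t')\,dt' .
\end{align*}
By construction, $\Pi\Psi(q)(\tau)=0$. Since $H^1_0(0,1)$ is an algebra, in the
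norm of $C([0,\tau];H^1_0)$ we have
\begin{gather*}
 \|\Psi(q)\|+\tau\|f\|\le C'(R+\tau\|q\|^3),\\
 \|\Psi(q)-\Psi(\tilde q)\|\le C'\tau(\|q\|+\|\tilde q\|)^2\|q-\tilde q\| .
\end{gather*}
If $\tau R^2$ is small in terms of $\Omega'$, then $\Psi$ is a contraction of
the ball of radius $2C'R$. Its fixed point $q$ and the corresponding $f$ have
the required properties. \hfill$\Box$

\end{document}
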